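# The Causal Compatibility Problem Is NEXP-Complete When the Graph Is Part of the Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a causal structure with latent variables and a distribution over its observed variables, one wants to know whether the first can explain the second. The inflation technique answers this question to any accuracy, at enormous cost. We show that the difficulty lies in the problem itself. When the graph is part of the input, causal compatibility is NEXP-complete, even if the distribution is supplied as a full table. It remains so for two-layer graphs with binary observed variables, and when the required accuracy is only inverse polynomial in the input size. The hard instances have many more latent than observed variables. With no complexity assumption, it follows that any efficiently checkable method for certifying incompatibility needs, in the worst case, certificates doubly exponential in the number $m$ of observed variables. On binary two-layer graphs, inflation reaches accuracy $2^{-m}$ in time triply exponential in $m$. This is optimal up to the constant in the top exponent, unless every NEXP problem with inputs of length $\ell$ can be solved in time $2^{2^{\ell^{o(1)}}}$.

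## 1 Introduction

A **causal structure** is a directed acyclic graph recording which variables may directly influence which others. Some variables are observed and take finitely many values. The rest are latent, with unrestricted state spaces. The **causal compatibility problem** is to decide whether a given structure can produce a given observed distribution. Rejecting a causal hypothesis and certifying that a quantum network has no classical model are both instances of it.

Several complete methods are known. Rosset, Gisin and Wolfe [1] bounded the number of values that a latent variable needs, which reduces the problem to quantifier elimination; see also Refs. [2, 3]. Navascués and Wolfe [4] formalized an approximate version and proved that a hierarchy of linear programs, built on the **inflation technique** of Ref. [5], solves it. They also pointed out that these programs grow superexponentially. One naturally asks whether a better idea could solve the same problem at reasonable cost.

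Known hardness results leave ample room for that hope. Membership in correlation polytopes is NP-complete [6], but for any fixed graph the cardinality bound places causal compatibility in PSPACE. Hardness at the level of NEXP is known for the satisfiability of probabilistic and causal formulas [7, 8]. There, however, a short formula refers to an exponentially large distribution. In the compatibility problem every observed probability is written out in the input.

Our main result is that causal compatibility, with the graph as part of the input, is complete for nondeterministic exponential time. So is the approximate problem of Ref. [4] at inverse-polynomial accuracy. Neither problem is therefore in P, NP or coNP, unconditionally. The proof uses growing graphs with many latent variables. It does not address a fixed graph or a constant accuracy.

The hardness comes from the response functions. A table of size $N$ can involve $\log_2N$ variables, and these can be linked by polynomially many (in $N$) different latent variables. Each latent variable needs only a few values, yet a function of all of them can store an exponentially long proof. We show that the small observed table can force this proof to be correct, even when the table is reproduced only approximately.

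We borrow several ideas from complexity theory. Our intermediate games are a form of the dependency-quantified formulas of Peterson and Reif [9]. We hide the proof from the table by secret sharing, as in Refs. [10, 11]; Broadbent and Grilo [12] used such hiding to prove hardness of a quantum marginal problem. For robustness we use the theorem of Babai, Fortnow and Lund [13], together with a square-root recursion modelled on Ben-Sasson and Sudan [14] and on tensor-code proof systems [15]. What we add is a way to carry this out with independent sources and only logarithmically many observed bits.

Section 2 defines the problems. Section 3 turns games into causal structures, and Section 4 derives the main theorem. Section 5 draws consequences for inflation and other methods, and Section 6 concludes. The two longer proofs are in the appendices.

## 2 Preliminary Definitions

Let $\mathcal G$ have $m$ observed and $L$ latent variables, and let $N$ be the number of joint observed outcomes. A distribution $P$ is **compatible** with $\mathcal G$ if it can be generated by letting each variable be a function of its parents and of independent noise. We write

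$$\operatorname{dist}(P,\mathcal G)=\inf_{R\text{ compatible}}\tfrac12\|P-R\|_1 .$$

A **correlation scenario** [16] is a structure in which every edge runs from a latent variable to an observed one.

**Lemma 1** ([1]). *Suppose that all latent variables are roots and that every observed variable has a latent parent. Then every compatible distribution has a model with deterministic responses in which each latent variable takes at most $N$ values.*

Indeed, each variable's noise can be absorbed into one of its latent parents. The observed distribution is an average over any one latent variable, so Carathéodory's theorem can be applied to each in turn.

Since responses may be taken deterministic, an observed variable of a correlation scenario can be split into bits with the same latent parents without affecting compatibility.

### 2.1 The exact and approximate problems

**Problem 1. Causal Compatibility**

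INPUT: A causal structure $\mathcal G$, its observed alphabets, and all $N$ entries of a rational distribution $P$.

OUTPUT: Whether $P$ is compatible with $\mathcal G$.

**Problem 2. Approximate Causal Compatibility**

INPUT: As above, together with an accuracy $\epsilon$, where $1/\epsilon$ is an integer written in unary.

OUTPUT: "Yes" if $P$ is compatible, and "no" if $\operatorname{dist}(P,\mathcal G)\ge\epsilon$. Otherwise either answer is allowed.

Problem 2 is the decision form of Problem 1 in Ref. [4]. That paper uses the Euclidean norm, which changes $\epsilon$ by a factor $O(\sqrt N)$ and so gives a polynomially equivalent problem.

NEXP is the class of languages accepted in nondeterministic time $2^{\ell^{O(1)}}$ on inputs of length $\ell$. Hardness always refers to polynomial-time many-one reductions.

## 3 From Games to Correlation Scenarios

A **block game** consists of:

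- independent, uniformly random, nonempty bit strings called **blocks**;
- bit strings called **messages**, each assigned a set of blocks called its **view**;
- a Boolean circuit, the **referee**, which reads the blocks and messages and accepts or rejects.

A **strategy** specifies each message as an arbitrary function of the blocks in its view. Its **loss** is the probability of rejection, and it is **perfect** if the loss is zero. The **size** of a game is its total number of random bits, message bits and gates.

### 3.1 An example

Let a circuit describe the adjacency relation of a graph whose vertices are the $t$-bit strings. Take two blocks $u,v\in\{0,1\}^t$ and two messages, with views $\{u\}$ and $\{v\}$. The referee requires each message to name one of three colours. The colours must agree if $u=v$ and differ if $u$ and $v$ are adjacent.

A perfect strategy exists exactly when the graph is 3-colourable. Deciding this from the circuit is NEXP-complete [17].

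The game already resembles a correlation scenario, with blocks as latent variables. Three obstacles remain. The blocks are too long to be observed, so their randomness must be certified indirectly. No observed variable can be trusted to act as referee. Finally, we must write down $P$ without knowing a perfect strategy.

### 3.2 The scenario of an arbitrary block game

**Proposition 1.** *From a block game of size $s\ge2$ with $k\ge1$ blocks, one can compute a correlation scenario $\mathcal G$ and a table $P$ in time polynomial in $s$ and $2^k$. The scenario has $k+O(\log s)$ binary observed variables and at most $s+3$ latent variables, and each entry of $P$ has $O(\log s)$ bits. Moreover:*

*(i) if the game has a perfect strategy, then $P$ is compatible with $\mathcal G$;*

*(ii) if every strategy has loss at least $\delta$, then $\operatorname{dist}(P,\mathcal G)=\Omega(\delta/s^4)$.*

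We give the construction and prove (i) here. Part (ii) is proved in Appendix A.

**Local constraints.** Write the referee with NAND gates, and regard each gate's output as a further message whose view contains all blocks. Acceptance is then a system of equations over $\mathbb F_2$: one quadratic equation per gate, and one equation setting the output to $1$.

Substitute for each message bit a sum of five new bits, its **shares**, which inherit its view. Call the random bits and the shares **basic bits**. Each equation now reads
$$\mu_1+\dots+\mu_\tau=0,$$
where $\tau\le31$ and each $\mu_t$ is a product of at most two basic bits. For each equation separately, introduce bits $\pi_t,y_t,\sigma$ with full view, and replace the equation by the constraints

$$y_t=\mu_t+\pi_t\quad(1\le t\le\tau),\qquad \sum_t\pi_t=\sigma,\qquad \sum_t y_t=\sigma. \tag{1}$$

Together these imply the original equation. For every bit, also add an always-satisfied constraint that mentions only that bit.

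We obtain bits $\xi_1,\dots,\xi_a$, of which the first $q$ are the game's random bits, and $b$ constraints on at most 32 bits each. Both $a$ and $b$ are $O(s)$.

A perfect strategy defines a random **honest assignment**. Draw the random bits, four shares of each message bit, and all the $\pi_t$ independently and uniformly. The strategy determines the fifth shares, and the first two parts of (1) determine $y_t$ and $\sigma$. Every constraint then holds.

**Lemma 2.** *For each constraint $e$ and index $i$, one can compute from the game alone, in polynomial time, a joint distribution $p_{e,i}$ of the bits in $e$ and the bit $\xi_i$, with these properties. Under $p_{e,i}$, constraint $e$ always holds and each basic bit is uniform. If a perfect strategy exists, then $p_{e,i}$ is the corresponding marginal of its honest assignment.*

*Proof.* In an honest assignment, any four basic bits are independent and uniform, because any four shares are uniform conditionally on all the random bits. The $\pi_t$ are uniform and independent of the basic bits.

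Suppose that $e$ is not of the third kind in (1). Eliminate all $y_t$ and $\sigma$ using the first two parts of (1). The bits of $e$, together with $\xi_i$, become explicit functions of $O(1)$ bits $\pi_t$ and at most four basic bits.

Suppose that $e$ is of the third kind. The $y_t$ of its equation are uniform and independent of the basic bits and of the $\pi_t$ of all other equations. For this equation only, treat the $y_t$ as free, and substitute $\pi_t=y_t+\mu_t$ and $\sigma=\sum_ty_t$. Again we obtain explicit functions of $O(1)$ independent uniform bits.

In both cases, define $p_{e,i}$ by evaluating these functions on uniform inputs. The definition refers to no strategy, and the substitutions enforce $e$. ∎

**The graph.** Let $\Omega=\{0,1,\dots,q\}$, where $1,\dots,q$ index the random bits. Let $\mathcal W$ consist of the following subsets of $\Omega$:

- $\Omega$ itself;
- for each block, the complement of its set of indices;
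- for each binary digit position and each $v\in\{0,1\}$, the set of $j\in\{1,\dots,q\}$ whose digit in that position is $v$.

Thus $\kappa:=|\mathcal W|\le1+k+2\lceil\log_2(q+1)\rceil$.

For $i\le q$, put $D_i=\{i\}$. For $i>q$, let $D_i$ consist of $0$ and the indices of the random bits in the view of $\xi_i$. In both cases,

$$D_i=\bigcap\{W\in\mathcal W:\ W\supseteq D_i\}. \tag{2}$$

For $i\le q$ this follows from the digit sets. For $i>q$ it follows from the complements of the blocks outside the view. Equation (2) is what lets a few observed variables certify many sources.

The latent variables are $U_0,\dots,U_q,U_E,U_J$. The observed variables are as follows, and are then split into bits.

| Variable | Value | Parents |
|---|---|---|
| $E$ | index of a constraint | $U_E$ |
| $J$ | index of a bit | $U_J$ |
| $V$ | 32 bits | $U_E$ and all $U_j$, $j\in\Omega$ |
| $A_W$, for $W\in\mathcal W$ | one bit | $U_J$ and all $U_j$, $j\in W$ |

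The variables $E$ and $J$ act as measurement settings, by a device of Fritz [16].

**The distribution.** Under $P$, the indices $E$ and $J$ are independent and uniform on their $b$ and $a$ values. Given $E=e$ and $J=i$, draw a sample from $p_{e,i}$. The variable $V$ lists the bits of $e$, padded with zeros. The variable $A_W$ equals $\xi_i$ if $W\supseteq D_i$, and $0$ otherwise. The bounds on size and running time follow directly.

To prove (i), let $U_j$ be the $j$th random bit for $1\le j\le q$. Let $U_0$ hold the remaining randomness of the honest assignment, and set $U_E=E$ and $U_J=J$. Each honest bit $\xi_i$ is a function of $(U_j)_{j\in D_i}$, so every observed variable can compute its prescribed value. By Lemma 2, the resulting distribution is $P$.

## 4 Complexity of Causal Compatibility

**Theorem 1.** *Problems 1 and 2, in which the graph is part of the input, are NEXP-complete.*

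*More precisely, for every language $\mathcal L\in\mathrm{NEXP}$ there is a polynomial-time map from words $w$ of length $\ell\ge2$ to pairs $(\mathcal G,P)$ such that:*

- *$\mathcal G$ is a correlation scenario with $O(\log\ell)$ binary observed variables and $\ell^{O(1)}$ latent variables, and each entry of $P$ has $O(\log \ell)$ bits;*
- *if $w\in\mathcal L$, then $P$ is compatible with $\mathcal G$;*
- *if $w\notin\mathcal L$, then $\operatorname{dist}(P,\mathcal G)\ge\ell^{-O(1)}$.*

### 4.1 The exact problem

We first show membership in NEXP for arbitrary causal structures. Make every latent variable a root by joining its parents to its children and deleting its incoming edges. This preserves the compatible set [18]. Give each observed variable a private latent parent, so that there are $L'=L+m$ latent variables.

By Lemma 1, it suffices to guess deterministic response tables, each with at most $N^{L'+1}$ entries. The guess determines an outcome $o(u)$ for each $u\in\{1,\dots,N\}^{L'}$. It remains to decide whether there are probability vectors $\nu_1,\dots,\nu_{L'}$ with

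$$\sum_{u:\,o(u)=o}\ \prod_{j=1}^{L'}\nu_j(u_j)=P(o)\qquad\text{for every }o.$$

Real feasibility of $r$ polynomial conditions of degree at most $d$ in $v$ unknowns can be decided in time $(rd)^{O(v)}$, times a polynomial in the coefficient length [19]. Here $d=L'$ and $r,v=O(L'N)$, so the time is exponential in the input size. Problem 1 is thus in NEXP, and the same procedure solves Problem 2.

Hardness of Problem 1 follows by applying Proposition 1 to the example of Section 3.1.

### 4.2 The approximate problem

That example says nothing about Problem 2. Two constant messages naming different colours lose only when $u=v$, which is exponentially unlikely. The defect is general: for two blocks seen separately, the optimal loss can be approximated to inverse-polynomial accuracy in deterministic exponential time [20].

We therefore use overlapping views. Each additional block doubles the table in Proposition 1, so we can afford only logarithmically many. The following result, proved in Appendix B, shows that this is enough.

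**Proposition 2.** *For every $\mathcal L\in\mathrm{NEXP}$ there is a polynomial-time map from words $w$ of length $\ell\ge2$ to block games with $O(\log\ell)$ blocks, with the following property. If $w\in\mathcal L$, the game has a perfect strategy. Otherwise every strategy has loss at least $\ell^{-O(1)}$.*

For these games, both $s$ and $2^k$ are polynomial in $\ell$. Composing Propositions 2 and 1 completes the proof of Theorem 1. ∎

**Open Question.** *Is Problem 2 NEXP-hard for some constant $\epsilon>0$?*

## 5 Consequences for Inflation and Other Methods

A **refutation system** is a verifier that reads $(\mathcal G,P)$ and a certificate, runs in time polynomial in their total length, and never accepts when $P$ is compatible. Explicit rational dual solutions of inflation programs give one example, and explicit sum-of-squares identities give another.

**Corollary 1.** *There are constants $c,C>0$ such that, for every refutation system, each of the following holds for infinitely many $m$. In both, $\mathcal G$ is a correlation scenario with $m$ binary observed variables, and the entries of $P$ have $O(m)$ bits.*

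*(a) Some pair with $L\le2^m$ and $\operatorname{dist}(P,\mathcal G)\ge2^{-m}$ has no accepted certificate of length at most $2^{2^{cm}}$.*

*(b) Some pair with $L\le m^C$ and $\operatorname{dist}(P,\mathcal G)\ge m^{-C}$ has no accepted certificate of length at most $2^{m^2}$.*

*Proof.* Encode nondeterministic machines so that each has arbitrarily long encodings. Let $\mathcal L$ consist of the words $w$ that encode a machine accepting $w$ within $2^{|w|}$ steps. This language is in NEXP, so Theorem 1 applies.

Adding isolated observed variables fixed to $0$ preserves compatibility and distance. For (a), pad to $m=\lceil C_0\log_2\ell\rceil$ with $C_0$ large, and set $c=1/(2C_0)$. For (b), pad to $m=\lceil\ell^{1/3}\rceil$. For large $\ell$, the instances coming from $w\notin\mathcal L$ satisfy the stated bounds on $L$ and on the distance. In both cases the stated certificate length is $2^{O(\ell^{2/3})}$.

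If such certificates existed for all large $m$, a nondeterministic machine could guess and check them in time $2^{O(\ell^{2/3})}$. It would accept a long word exactly when that word is not in $\mathcal L$. Running it on a long encoding of itself gives a contradiction. ∎

The same bounds apply to the running time of any algorithm for Problem 2, since a time limit written in unary serves as a certificate. Part (b) excludes time polynomial in the table size $2^m$, even when $L$ and $1/\epsilon$ are polynomial in $m$.

**Corollary 2.** *Consider Problem 2 for correlation scenarios with $m$ binary observed variables, $L\le2^m$, $\epsilon=2^{-m}$, and entries of $O(m)$ bits. Inflation solves it in time $2^{2^{2^{O(m)}}}$. If any deterministic algorithm solves it in time $2^{2^{2^{o(m)}}}$, then every NEXP language can be decided in deterministic time $2^{2^{\ell^{o(1)}}}$.*

*Proof.* By Ref. [4], a distribution passing inflation of order $n$ is within Euclidean distance $O(\sqrt{L/n})$ of a compatible one. Hence an order $n=O(LN/\epsilon^2)=2^{O(m)}$ suffices. The inflation has at most $mn^L=2^{2^{O(m)}}$ observed bits, and its linear program has size exponential in that number. The second claim follows from Theorem 1, padded as in Corollary 1(a). ∎

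Navascués and Wolfe also study **causal optimization**, the minimization of a function over the compatible set. Linear objectives are easy, because every point mass is compatible. This changes at degree two.

**Corollary 3.** *Given a binary correlation scenario, a rational quadratic polynomial $F$ in the observed probabilities, and $1/\epsilon$ in unary, it is NEXP-hard to distinguish $\min F=0$ from $\min F\ge\epsilon$, where the minimum is over compatible distributions.*

*Proof.* Take $F(R)=\|R-P\|_2^2$, with $P$ from Theorem 1. Its minimum is zero if $P$ is compatible, and is always at least $4\operatorname{dist}(P,\mathcal G)^2/N$. ∎

## 6 Conclusions

We have determined the complexity of causal compatibility with the graph as part of the input, both exactly and at inverse-polynomial accuracy. Bounding the state space of each latent variable does not make the problem tractable, because responses to many latent variables can still encode exponentially long computations.

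In particular, no complete method can avoid very long certificates, and under the assumption in Corollary 2 the worst-case cost of inflation has the right form. Efficient complete tests must therefore exploit further restrictions, for example on the graph or on the mechanisms.

## Appendix A: Proof of Proposition 1(ii)

Let $R$ be compatible, with $\frac12\|P-R\|_1\le\epsilon$. Put

$$\theta=2ab\epsilon,\qquad \Gamma=(4\kappa+12)a^2b=O(s^4).$$

Assuming $\Gamma\epsilon<1/2$, we construct a strategy with loss at most $\Gamma\epsilon$. This gives $\operatorname{dist}(P,\mathcal G)\ge\delta/(2\Gamma)$, as required.

Take a finite deterministic model of $R$, and write $\omega=(U_0,\dots,U_q)$.

**Fixing the settings.** Call an outcome *forbidden* if it has probability zero under $P$. We have $R(\text{forbidden})\le\epsilon$ and $R(E=e,J=i)\ge1/(2ab)$ for all valid indices $e,i$. Therefore

$$\sum_{e,i}R(\text{forbidden}\mid E=e,J=i)\le\theta.$$

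Conditioning on $E=e$ affects only $U_E$, and conditioning on $J=i$ affects only $U_J$. By averaging, choose for each $e$ a value $v_e$ of $U_E$ that produces $e$, so that

$$\sum_{e,i}\Pr[\text{forbidden}\mid U_E=v_e,\ J=i]\le\theta. \tag{A1}$$

Then choose for each $i$ a value $u_i$ of $U_J$ that produces $i$, so that

$$\sum_{e,i}\Pr[\text{forbidden}\mid U_E=v_e,\ U_J=u_i]\le\theta. \tag{A2}$$

Call $\omega$ *good* if none of the pairs $(v_e,u_i)$ gives a forbidden outcome. By (A2), $\omega$ is good with probability at least $1-\theta$.

Define $\xi_i(\omega)=A_\Omega(u_i,\omega)$. For good $\omega$, these bits agree with every list $V(v_e,\omega)$, so they satisfy all the constraints. Also, for good $\omega$,

$$\xi_i(\omega)=A_W(u_i,\omega|_W)\qquad\text{whenever }W\supseteq D_i. \tag{A3}$$

**The random bits are nearly unbiased.** Let $j\le q$. Under $P$, the bit $A_\Omega$ is uniform given $J=j$. Since $R(J=j)\ge1/(2a)$,

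$$\left|R(A_\Omega=1\mid J=j)-\tfrac12\right|\le2a\epsilon\le\theta.$$

Let $e$ be the always-satisfied constraint on bit $j$. Given $J=j$, the bit listed by $V(v_e,\omega)$ differs from $A_\Omega$ with probability at most $\theta$, by (A1). It differs from $\xi_j(\omega)$ with probability at most $\theta$, by (A2). Hence

$$\left|\Pr[\xi_j(\omega)=1]-\tfrac12\right|\le3\theta. \tag{A4}$$

**Removing unwanted dependence.** Let $\omega'$ be an independent copy of $\omega$. Define $\tilde\xi_i$ by evaluating $\xi_i$ at the point that equals $\omega$ on $D_i$ and $\omega'$ elsewhere.

List the members of $\mathcal W$ containing $D_i$ as $W_1,\dots,W_r$. Let $\omega^t$ equal $\omega$ on $W_1\cap\dots\cap W_t$ and $\omega'$ elsewhere, with $\omega^0=\omega$. The latent variables are independent, so every $\omega^t$ has the same law as $\omega$.

The points $\omega^{t-1}$ and $\omega^t$ agree on $W_t$. If both are good, (A3) shows that $\xi_i$ takes the same value at both. By (2), $\xi_i(\omega^r)=\tilde\xi_i$. Thus $\Pr[\tilde\xi_i\ne\xi_i]\le(\kappa+1)\theta$, and we can fix $\omega'$ so that

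$$\sum_i\Pr_\omega[\tilde\xi_i\ne\xi_i]\le a(\kappa+1)\theta. \tag{A5}$$

Now $\tilde\xi_i$ depends only on $\omega|_{D_i}$. In particular, $\tilde\xi_j$ is a function of $U_j$ alone for $j\le q$.

**Extracting a strategy.** By (A4) and (A5),

$$\sum_{j=1}^q\left|\Pr[\tilde\xi_j=1]-\tfrac12\right|\le3q\theta+a(\kappa+1)\theta<\tfrac12. \tag{A6}$$

Reweight each $U_j$ so that $\tilde\xi_j$ is uniform, keeping the conditional laws given $\tilde\xi_j$. This moves the law of $\omega$ in total variation by at most the sum in (A6). Under the new law, $\tilde\xi$ violates some constraint with probability at most

$$\theta+3q\theta+2a(\kappa+1)\theta\le(2\kappa+6)a\theta=\Gamma\epsilon.$$

Independently draw a value $\lambda_0$ of $U_0$ and, for each $1\le j\le q$ and $v\in\{0,1\}$, a value $\lambda_{j,v}$ of $U_j$ conditioned on $\tilde\xi_j=v$. For uniform bits $r_1,\dots,r_q$, the point

$$\omega(r)=(\lambda_0,\lambda_{1,r_1},\dots,\lambda_{q,r_q})$$

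has the reweighted law. Fix the $\lambda$'s so that the probability of a violation, now over $r$ alone, is at most $\Gamma\epsilon$.

We have $\tilde\xi_j(\omega(r))=r_j$ for $j\le q$. Define each message bit as the sum of its shares in $\tilde\xi(\omega(r))$. It depends only on the blocks in its view, and the referee accepts whenever all the constraints hold. This strategy has loss at most $\Gamma\epsilon$. ∎

## Appendix B: Proof of Proposition 2

We use the following form of the Babai–Fortnow–Lund theorem [13, 21]. For $\mathcal L\in\mathrm{NEXP}$ there is a polynomial-time verifier with a parameter $K=\ell^{O(1)}$. From the input $w$ and a uniform string $Z\in\{0,1\}^K$, it computes $K$ addresses in $\{0,1\}^K$. It reads an oracle $f:\{0,1\}^K\to\{0,1\}$ at those addresses and decides. If $w\in\mathcal L$, some oracle is always accepted. Otherwise every oracle is accepted with probability at most $1/2$. By padding, take $K=2^h$ with $h\ge1$.

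Messages that answer the queries must see $Z$. Our task is to force them to answer from one fixed oracle nonetheless. We represent the oracle by a polynomial, and show that two extra blocks suffice to square the degree that can be handled.

### B.1 Rows and columns

The next lemma is a version of the bivariate test of Refs. [22, 23]. We include a proof by their method.

**Lemma 3.** *Let $d\ge1$, and let $\mathbb F$ be a finite field with $|\mathbb F|\ge8d^2$. For $x,y\in\mathbb F$, let $\rho_x$ and $\gamma_y$ be univariate polynomials of degree less than $d$. Put $\eta=\Pr_{x,y}[\rho_x(y)\ne\gamma_y(x)]$. Then some polynomial $g$, of degree less than $d$ in each variable, satisfies*

$$\Pr_x[\rho_x\ne g(x,\cdot)]\le48\eta+d/|\mathbb F|.$$

*Proof.* We may assume $\eta<1/48$. Call $(x,y)$ an *error* if $\rho_x(y)\ne\gamma_y(x)$. Choose independent random sets $S,T\subseteq\mathbb F$ of size $4d$. Call $x$ *bad* if $\{x\}\times T$ contains at least $2d$ errors, and define bad $y$ likewise using $S$.

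The expected number of errors in $S\times T$ is $16d^2\eta$. The expected fraction of bad $x$ is at most $2\eta$, and the same holds for $y$. By Markov's inequality, we can fix $S,T$ with fewer than $d^2$ errors in $S\times T$ and with both bad fractions at most $6\eta<1/8$.

By counting coefficients, there is a nonzero polynomial $\Lambda$, of degree less than $d$ in each variable, that vanishes at all errors in $S\times T$. On that grid,
$$\Lambda(x,y)\rho_x(y)=\Lambda(x,y)\gamma_y(x).$$
Every row and column of this array has degree at most $2d-2$. Interpolating through $2d-1$ rows therefore gives a polynomial $\Phi$, of degree at most $2d-2$ in each variable, that agrees with the whole array.

For $y\in T$, we get $\Phi(\cdot,y)=\Lambda(\cdot,y)\gamma_y$. If $x$ is not bad, it follows that

$$\Phi(x,\cdot)=\Lambda(x,\cdot)\rho_x, \tag{B1}$$

because the two sides agree at more than $2d$ points of $T$. The symmetric identity holds for every $y$ that is not bad.

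Call $x$ *regular* if it is not bad and the leading coefficient of $\Lambda$ in $y$ does not vanish at $x$. There are at least $7|\mathbb F|/8-d\ge6d^2$ regular values.

Write $\Phi/\Lambda=\Phi_0/\Lambda_0$ in lowest terms, and suppose that $\Lambda_0$ has positive degree in $y$. The resultant of $\Phi_0$ and $\Lambda_0$ with respect to $y$ is then a nonzero polynomial in $x$, of degree less than $4d^2$, in the ideal they generate. At every regular $x$, the polynomial $\Lambda_0(x,\cdot)$ is nonconstant and divides $\Phi_0(x,\cdot)$, by (B1). So the resultant vanishes at every regular $x$, a contradiction.

By symmetry, $\Lambda_0$ is constant, and $g=\Phi/\Lambda$ is a polynomial. It satisfies $g(x,\cdot)=\rho_x$ at all regular $x$. For $t\ge d$, its coefficient of $y^t$ has degree at most $2d-2$ and at least $6d^2$ roots, so it is zero. The same argument bounds the degree in $x$. Finally, the fraction of irregular $x$ is at most $6\eta+d/|\mathbb F|$. ∎

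### B.2 The game

Let $\mathbb F$ be the field with $2^{12K}$ elements, which can be constructed in polynomial time [24]. Identify $\{0,1\}^K$ with a subset of it. The blocks are $Z$ and uniform field elements $X_1,Y_1,\dots,X_h,Y_h$. There are $2h+1=O(\log\ell)$ of them.

Put $d_i=2^{2^i}$, so that $d_i=d_{i-1}^2$ and $d_h=2^K$. A **level-$i$ context** is a subset of $\{Z\}\cup\{X_j,Y_j:j>i\}$.

We define two procedures, which add messages and checks to the game.

- $\mathrm{Commit}_i(C)$ takes a level-$i$ context. It creates a **commitment**, meant to represent a polynomial of degree less than $d_i$ that depends only on the blocks in $C$.
- $\mathrm{Open}_i(\mathsf c,C',z)$ takes such a commitment, a level-$i$ context $C'\supseteq C$, and a point $z\in\mathbb F$ that the referee computes from the blocks in $C'$. It returns a field element, meant to be the polynomial's value at $z$.

At level $0$, a commitment consists of two messages $c_0,c_1\in\mathbb F$ with view $C$. Opening it at $z$ returns $c_0+c_1z$.

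For $i\ge1$, abbreviate $X=X_i$, $Y=Y_i$ and $d=d_{i-1}$. The procedure $\mathrm{Commit}_i(C)$ creates

$$\mathsf{row}=\mathrm{Commit}_{i-1}(C\cup\{X\}),\qquad \mathsf{col}=\mathrm{Commit}_{i-1}(C\cup\{Y\}),$$

and adds the check

$$\mathrm{Open}_{i-1}(\mathsf{row},C\cup\{X,Y\},Y)=\mathrm{Open}_{i-1}(\mathsf{col},C\cup\{X,Y\},X). \tag{B2}$$

To open this commitment at $z$ in context $C'$, create a fresh $\mathsf{aux}=\mathrm{Commit}_{i-1}(C')$, add the check

$$\mathrm{Open}_{i-1}(\mathsf{aux},C'\cup\{X\},X)=\mathrm{Open}_{i-1}(\mathsf{row},C'\cup\{X\},z^d), \tag{B3}$$

and return $\mathrm{Open}_{i-1}(\mathsf{aux},C',z)$. All calls at a given level use the same two blocks.

The game consists of one call to $\mathrm{Commit}_h(\varnothing)$, opened in context $\{Z\}$ at each of the verifier's $K$ addresses. The referee reads a returned value as the bit $1$ if it equals $1$, and as $0$ otherwise. It accepts if all checks pass and the verifier accepts these bits.

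Each call at a positive level makes four calls at the level below, so there are $O(K4^h)=O(K^3)$ calls. Every evaluation point is obtained from a block or an address by at most $K$ squarings. The game can therefore be built in polynomial time.

### B.3 Completeness

We claim that a level-$i$ commitment can represent any polynomial $p$ of degree less than $d_i$ depending on its context, with all checks passing and every opening returning $p(z)$. This is clear at level $0$.

For $i\ge1$, write $p(t)=g(t,t^d)$, where $g$ has degree less than $d$ in each variable. Let $\mathsf{row}$, $\mathsf{col}$ and $\mathsf{aux}$ represent $g(X,\cdot)$, $g(\cdot,Y)$ and $g(\cdot,z^d)$, respectively. Each depends only on its own context. Both sides of (B2) equal $g(X,Y)$, both sides of (B3) equal $g(X,z^d)$, and the returned value is $g(z,z^d)=p(z)$. The claim follows by induction.

If $w\in\mathcal L$, interpolate an always-accepted oracle by a polynomial of degree less than $2^K=d_h$. This gives a perfect strategy.

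### B.4 Soundness

Fix a strategy with loss at most $\delta:=1/(3K^9)$. At every positive level, $|\mathbb F|\ge8d^2$ and $d/|\mathbb F|\le\delta$.

**Claim.** *To each level-$i$ commitment one can assign a polynomial $p$ of degree less than $d_i$, depending only on the blocks in its context, such that each of its openings returns $p(z)$ except with probability at most $e_i:=(256^i-1)\delta$.*

All probabilities are over the blocks of the whole game. We combine errors by union bounds, so different calls need not be independent.

At level $0$, take $p(t)=c_0+c_1t$.

For $i\ge1$, write $e=e_{i-1}$. Let $\rho_X$ and $\gamma_Y$ be the polynomials assigned to $\mathsf{row}$ and $\mathsf{col}$, suppressing their dependence on $C$. Check (B2) fails with probability at most $\delta$, so

$$\Pr[\rho_X(Y)\ne\gamma_Y(X)]\le2e+\delta.$$

Apply Lemma 3 for each value of the blocks in $C$, and average. We obtain a polynomial $g$, depending only on $C$, with

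$$\Pr[\rho_X\ne g(X,\cdot)]\le48(2e+\delta)+\delta. \tag{B4}$$

Set $p(t)=g(t,t^d)$, which has degree less than $d^2=d_i$.

Now consider an opening in context $C'$, and let $\alpha$ be the polynomial assigned to its $\mathsf{aux}$. Check (B3) gives $\Pr[\alpha(X)\ne\rho_X(z^d)]\le2e+\delta$. Combining this with (B4),

$$\Pr[\alpha(X)\ne g(X,z^d)]\le98e+50\delta.$$

The objects $\alpha$, $g$ and $z$ depend only on $C'$, which does not contain $X$. Two distinct polynomials of degree less than $d$ differ on at least half of $\mathbb F$. Hence

$$\Pr[\alpha\ne g(\cdot,z^d)]\le196e+100\delta.$$

The opening returns $\alpha(z)$ except with probability at most $e$. It therefore returns $p(z)$ except with probability at most $197e+100\delta\le e_i$. This proves the claim.

The top commitment has empty context, so its polynomial $p$ is fixed. Define an oracle by $f(z)=1$ if $p(z)=1$, and $f(z)=0$ otherwise. Since $256^h=K^8$, the verifier accepts $f$ with probability at least

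$$1-\delta-Ke_h\ \ge\ 1-K^9\delta\ =\ \tfrac23 .$$

Thus $w\in\mathcal L$. If $w\notin\mathcal L$, every strategy must therefore have loss greater than $1/(3K^9)$. ∎
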